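# THE DETERMINISTIC COMPLEXITY OF NON-LIPSCHITZIAN STRONGLY MONOTONE VARIATIONAL INEQUALITIES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gibali's self-adaptive subgradient extragradient method uses an Armijo-like search to treat variational inequalities whose mapping is continuous but not Lipschitz. We ask how fast this method, or any other, can be. Consider $\mu$-strongly monotone, or strongly pseudo-monotone, mappings on $\mathbb{R}^n$, $n\ge2$, with an arbitrary concave modulus of continuity $\omega(t)\ge 2\mu t$. We determine, up to absolute constants, how many evaluations a deterministic method needs to reduce the distance to the solution from $R$ to $\delta\le R/32$. In the Lipschitz case, with condition number $\kappa\ge2$, the answer is $\min\{n,\kappa\}\ln(R/\delta)+n\ln^+(\kappa/n)$. The lower bound rests on a monotone and Lipschitz substitute for the argmax which breaks ties exactly. We also show that the original step size rule can be exponentially slower than necessary, even on the real line. A relaxed rule, which uses $\mu$ and $R$, is optimal once $n$ exceeds an effective condition number.

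KEYWORDS: Variational inequality; Subgradient extragradient method; Modulus of continuity; Lower complexity bound

AMS Subject Classification: 65K15, 90C60, 47H05.

## 1. INTRODUCTION

Given a non-empty, closed and convex set $C\subseteq\mathbb{R}^n$ and a mapping $\mathcal F:\mathbb{R}^n\to\mathbb{R}^n$, the Variational Inequality Problem (VIP) asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The extragradient method of Korpelevich [13] and Antipin [1] projects twice onto $C$ in every iteration. The subgradient extragradient method of Censor, Gibali and Reich [2] does so only once:

$$y^k=P_C(x^k-\alpha_k\mathcal F(x^k)),\tag{1.2}$$

$$x^{k+1}=P_{T_k}(x^k-\alpha_k\mathcal F(y^k)),\qquad T_k:=\{w\mid\langle x^k-\alpha_k\mathcal F(x^k)-y^k,w-y^k\rangle\le0\}.\tag{1.3}$$

Building on Khobotov [12] and Solodov and Tseng [20], Gibali [5] proposed to apply this method to pseudo-monotone mappings which are merely continuous. Given $\beta,\varepsilon\in(0,1)$, the step $\alpha_k$ is the first of the numbers $\alpha_{k-1},\alpha_{k-1}\beta,\alpha_{k-1}\beta^2,\dots$ for which

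$$\alpha_k\langle x^k-y^k,\mathcal F(x^k)-\mathcal F(y^k)\rangle\le(1-\varepsilon)\|x^k-y^k\|^2.\tag{1.4}$$

No rate of convergence is given in [5].

Here we find the best rate available to any deterministic method under quantitative versions of the two assumptions of [5]. Suppose that $\mathcal F$ is $\mu$-strongly pseudo-monotone and has a concave modulus of continuity $\omega(t)\ge2\mu t$. Define the *effective condition number* at distance $r$ by

$$\kappa(r):=\frac{\omega(\ell(r))}{\mu\,\ell(r)}=\frac{r^2}{\ell(r)^2},\qquad\text{where }\ \ell(r)\,\omega(\ell(r))=\mu r^2.\tag{1.5}$$

Let $n\ge2$ and $\delta\le R/32$. We prove that the number of evaluations of $\mathcal F$ needed to pass from distance $R$ to distance $\delta$ is, up to absolute constants,

$$\Phi:=\int_\delta^R\min\{n,\kappa(r)\}\,\frac{dr}{r}+n\ln^+\frac{\kappa(R)}{n},\tag{1.6}$$

where $\ln^+:=\max\{\ln,0\}$. The lower bound already holds for strongly monotone mappings and $C=\mathbb{R}^n$. We do not know whether it extends to randomized methods.

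As far as we know, the lower bound is new even for Lipschitz mappings, where $\kappa$ is constant. The known bounds of order $\kappa\ln(R/\delta)$ use affine mappings; see [14, 22], and [3, 18] for randomized methods. An affine mapping is identified by $n+1$ evaluations, so these bounds need a dimension which grows with the accuracy. This restriction matters: when the Jacobian is also Lipschitz, a quasi-Newton method overtakes the extragradient rate after a number of iterations proportional to $n$ [10]. In fixed dimension, Nemirovski and Yudin [16] give lower bounds for nonsmooth convex and for smooth strongly convex minimization. Gradient mappings, however, cannot force more than order $\sqrt\kappa$ evaluations per digit.

Among upper bounds, the dimension-free rate for Hölder mappings is known from the universal mirror prox method [21], which uses an idea of Nesterov [17]. Cutting plane methods for monotone problems and for Euclidean contractions are studied in [15] and [9]. In the unconstrained Lipschitz case they need $O(n\ln(\kappa R/\delta))$ evaluations. For $\kappa\ge n$, formula (1.6) replaces $\kappa$ by $\kappa/n$ in this bound.

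Our lower bound borrows nested boxes from [16], and the adversary's choice of the largest unused coordinate from [16] and Guzmán and Nemirovski [8]. The new ingredient is Lemma 4.1, which turns a maximum of convex quadratics into a Lipschitz monotone mapping without requiring any gap between the functions.

Section 2 fixes the setting. Section 3 gives two algorithms which together attain (1.6), and Section 4 proves the lower bound. Section 5 contains examples and a comparison with the rule (1.4).

## 2. PRELIMINARIES

Throughout, $\mu>0$ is fixed and $B(u,r)$ is the closed Euclidean ball. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Definition 2.1.** (i) $\mathcal F$ is *$\mu$-strongly monotone* if $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

(ii) $\mathcal F$ is *$\mu$-strongly pseudo-monotone* on $C$ if, for $x,y\in C$, the inequality $\langle\mathcal F(y),x-y\rangle\ge0$ implies $\langle\mathcal F(x),x-y\rangle\ge\mu\|x-y\|^2$.

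(iii) A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge2\mu t$ for all $t$.

A modulus is strictly increasing and subadditive, and $\omega(t)/t$ is non-increasing. Hence (1.5) is well defined, and

$$\omega(u)\min\{1,t/u\}\le\omega(t)\le\omega(u)\max\{1,t/u\}\quad\text{for all }t\ge0,\ u>0.\tag{2.1}$$

**Lemma 2.2.** *The function $\kappa$ is continuous, non-increasing and at least $2$, and $r^2\kappa(r)$ is strictly increasing. Moreover,*

$$\omega(t)\le\mu\kappa(r)\max\{t,\ell(r)\}\quad\text{for all }t\ge0,\ r>0.\tag{2.2}$$

*Proof.* The function $\ell$ is continuous and strictly increasing, and $\mu^2r^2\kappa(r)=\omega(\ell(r))^2$. Together with the properties of $\omega$, this gives the first sentence. For (2.2), take $u=\ell(r)$ in (2.1). □

We use the standard properties of the metric projection: for $x\in\mathbb{R}^n$ and $z\in C$,

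$$\langle x-P_C(x),P_C(x)-z\rangle\ge0,\qquad\|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2.\tag{2.3}$$

We also use the fact that (1.1) has exactly one solution when $\mathcal F$ is continuous and strongly monotone [4, Theorem 2.3.3]. Part (i) of the next lemma is due to Grünbaum [7], and part (ii) to Khatri [11] and Šidák [19].

**Lemma 2.3.** *(i) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

*(ii) Let $\gamma$ be a centered Gaussian measure, $X$ a closed convex set symmetric about $0$, and $S=\{v\mid|\langle d,v\rangle|\le a\}$. Then $\gamma(X\cap S)\ge\gamma(X)\gamma(S)$.*

Given a starting point $x^0$, a radius $R$ and a modulus $\omega$, we work under the following conditions.

**Condition 2.4.** *There is $x^*\in C\cap B(x^0,R)$ such that $\langle\mathcal F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in C$.*

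**Condition 2.5.** *$\|\mathcal F(x)-\mathcal F(y)\|\le\omega(\|x-y\|)$ for all $x,y\in\mathbb{R}^n$.*

Under these conditions $x^*$ is the only solution of (1.1). Condition 2.4 holds whenever $\mathcal F$ is $\mu$-strongly pseudo-monotone on $C$ and (1.1) has a solution in $B(x^0,R)$.

**Definition 2.6.** A *deterministic method* knows $C,x^0,\mu,\omega,R$ and $\delta$. It evaluates $\mathcal F$ at points of $\mathbb{R}^n$ and then returns a point. Each of these points is an arbitrary function of the values seen earlier. Only evaluations of $\mathcal F$ are counted.

Let $N$ be the least number such that, for every $C$ and $x^0$, some deterministic method with at most $N$ evaluations returns a point of $B(x^*,\delta)$ for every $\mathcal F$ satisfying Conditions 2.4 and 2.5. Define $N_0$ in the same way, but only for $C=\mathbb{R}^n$, $x^0=0$ and $\mu$-strongly monotone $\mathcal F$. Clearly $N_0\le N$.

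## 3. THE ALGORITHMS

The first algorithm keeps the iteration and the non-increasing steps of [5], and changes the test.

**Algorithm 3.1. The relaxed self-adaptive subgradient extragradient algorithm**

**Step 0:** Set $r_0=R$, $\alpha_{-1}=1/(4\mu)$ and $k=0$.

**Step 1:** Let $\alpha_k$ be the first of the numbers $\alpha_{k-1},\alpha_{k-1}/2,\alpha_{k-1}/4,\dots$ for which the point (1.2) satisfies

$$2\alpha_k^2\|\mathcal F(x^k)-\mathcal F(y^k)\|^2\le\|x^k-y^k\|^2+\alpha_k\mu r_k^2.\tag{3.1}$$

**Step 2:** Compute $x^{k+1}$ by (1.3) and put $r_{k+1}=r_k\sqrt{1-\alpha_k\mu/2}$. Increase $k$ by one and repeat Step 1.

The second algorithm is used once the effective condition number reaches the dimension. Its input is a point $u$ and a radius $\rho\ge\delta$ with $\|u-x^*\|\le\rho$ and $\kappa(\rho)\ge n$.

**Algorithm 3.2. The extragradient cutting plane algorithm**

**Step 0:** Set $X_0=B(u,2\rho)$, $\ell=\ell(\delta)$ and $\alpha=1/(2\mu\kappa(\delta))$. Let $\bar k$ be the least integer with

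$$(3/2)^{\bar k}>2\left(\frac{2^{15}\rho^2}{n\ell^2}\right)^{n/2}.\tag{3.2}$$

**Step 1:** For $k=0,\dots,\bar k-1$, let $x^k$ be the centroid of $X_k$ and compute

$$y^k=P_C(x^k-\alpha\mathcal F(x^k)),\qquad d^k=x^k-y^k-\alpha(\mathcal F(x^k)-\mathcal F(y^k)).$$

If $d^k=0$, go to Step 2. Otherwise put $X_{k+1}=\{z\in X_k\mid\langle d^k,x^k-z\rangle\ge0\}$.

**Step 2:** Return any $\hat x\in C\cap B(u,\rho)$ such that $\langle\mathcal F(y^k),y^k-\hat x\rangle\ge\mu\|y^k-\hat x\|^2$ for all computed $y^k$.

**Remark 3.3.** The additive term in (3.1) follows the universal methods of [17, 21]. Algorithm 3.1 does not need $\omega$, but unlike (1.4) it needs $\mu$ and $R$. Algorithm 3.2 is the center of gravity method (see [16]) with the direction of Solodov and Tseng [20]. It economizes on evaluations only, not on arithmetic. The use of Lemma 2.3(ii) to bound volumes is an idea of Gluskin [6].

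### 3.1. Convergence of the algorithms

Conditions 2.4 and 2.5 are assumed throughout this subsection.

**Lemma 3.4.** *Algorithm 3.1 is well defined, and $\|x^k-x^*\|\le r_k$ for all $k$. For $0<\rho<R$, it reaches $r_k\le\rho$ after at most*

$$2+\log_2\kappa(\rho)+32\int_\rho^R\kappa(r)\frac{dr}{r}\tag{3.3}$$

*evaluations. If $\rho\le R/2$, this is at most $36\int_\rho^R\kappa(r)\,dr/r$.*

*Proof.* By (2.2),

$$\|\mathcal F(x^k)-\mathcal F(y^k)\|^2\le\mu^2\kappa(r_k)^2\|x^k-y^k\|^2+\mu^2\kappa(r_k)r_k^2.$$

So (3.1) holds for every trial step not exceeding $1/(2\mu\kappa(r_k))$. Since $\kappa(r_k)$ is non-decreasing in $k$, induction gives

$$\frac1{4\mu\kappa(r_k)}\le\alpha_k\le\frac1{4\mu}.\tag{3.4}$$

Next we repeat the estimate of [5, Lemma 3.10], keeping the term supplied by Condition 2.4. Write $x,y,x^+,\alpha$ for $x^k,y^k,x^{k+1},\alpha_k$. Since $C\subseteq T_k$, (2.3) yields

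$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-x^+\|^2+2\alpha\langle\mathcal F(y),x^*-x^+\rangle\\&\le\|x-x^*\|^2-\|x-y\|^2-\|y-x^+\|^2-2\alpha\mu\|y-x^*\|^2\\&\qquad+2\langle x-\alpha\mathcal F(y)-y,x^+-y\rangle.\end{aligned}$$

As $x^+\in T_k$, the last term is at most

$$2\alpha\langle\mathcal F(x)-\mathcal F(y),x^+-y\rangle\le\alpha^2\|\mathcal F(x)-\mathcal F(y)\|^2+\|x^+-y\|^2.$$

Using (3.1) and $2\alpha\mu\le1/2$, we obtain

$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-2\alpha\mu\left(\|x-y\|^2+\|y-x^*\|^2\right)+\tfrac12\alpha\mu r_k^2\\&\le(1-\alpha\mu)\|x-x^*\|^2+\tfrac12\alpha\mu r_k^2.\end{aligned}$$

Hence $\|x^k-x^*\|\le r_k$ by induction.

By (3.4), $\ln(r_k/r_{k+1})\ge1/(16\kappa(r_k))$, so $\int_{r_{k+1}}^{r_k}\kappa(r)\,dr/r\ge1/16$. Thus at most $1+16\int_\rho^R\kappa(r)\,dr/r$ iterations start with $r_k>\rho$. Each uses two evaluations, plus one for every rejected step. By (3.4) they contain at most $\log_2\kappa(\rho)$ rejections in total. This proves (3.3).

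Finally, $2+\log_2\kappa(\rho)\le\frac32\kappa(\rho)$, while $\int_\rho^{2\rho}\kappa(r)\,dr/r\ge\frac38\kappa(\rho)$ because $r^2\kappa(r)$ increases. This gives the last assertion. □

**Lemma 3.5.** *Algorithm 3.2 returns a point of $B(x^*,\delta)$, and its number of evaluations is*

$$O\left(n+n\ln\frac\rho\delta+n\ln\frac{\kappa(\rho)}n\right).$$

*Proof.* The count follows from (3.2) and $\rho^2/\ell^2=\kappa(\delta)\rho^2/\delta^2\le\kappa(\rho)(\rho/\delta)^4$. Step 2 is possible because $x^*$ satisfies its requirements.

Suppose that $\|\hat x-x^*\|>\delta$, and let $z=(\hat x+x^*)/2\in C\cap B(u,\rho)$. Averaging the inequalities of Step 2 for $\hat x$ and $x^*$ gives $\langle\mathcal F(y^k),y^k-z\rangle\ge\mu\delta^2/4$. By (2.3),

$$\langle d^k,y^k-z\rangle\ge\alpha\langle\mathcal F(y^k),y^k-z\rangle\ge\ell^2/8.$$

Put $t=\|x^k-y^k\|$ and $\tau=\max\{t,\ell\}$. By (2.2), $\alpha\|\mathcal F(x^k)-\mathcal F(y^k)\|\le\tau/2$. Therefore $\|d^k\|\le3\tau/2$ and

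$$\langle d^k,x^k-z\rangle\ge t^2-\frac{t\tau}2+\frac{\ell^2}8\ge\frac{\tau^2}{16}\ge\frac{\ell}{24}\|d^k\|.$$

In particular no $d^k$ vanishes, and $X_{\bar k}$ contains $z+S$, where

$$S:=\{v\in B(0,\rho)\mid|\langle d^k,v\rangle|\le\ell\|d^k\|/24\text{ for all }k<\bar k\}.$$

Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma=\ell/48$. Each slab in the definition of $S$ has measure at least $0.95$. Since $\ell\le\ell(\rho)\le\rho/\sqrt n$, Markov's inequality gives $\gamma(B(0,\rho))\ge1/2$. The density of $\gamma$ is at most $(2\pi\sigma^2)^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. So Lemma 2.3 gives

$$\tfrac12(0.95)^{\bar k}(2\pi\sigma^2)^{n/2}\le\operatorname{vol}S\le\operatorname{vol}X_{\bar k}\le(1-1/e)^{\bar k}\left(8\pi e\rho^2/n\right)^{n/2}.$$

As $0.95/(1-1/e)>3/2$ and $4e\cdot48^2<2^{15}$, this contradicts (3.2). □

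**Theorem 3.6.** *If $\delta\le R/32$, then $N=O(\Phi)$.*

*Proof.* If $\kappa(\delta)\le n$, use Lemma 3.4 with $\rho=\delta$. If $\kappa(R)\ge n$, use Lemma 3.5 with $u=x^0$ and $\rho=R$.

Otherwise choose $\rho\in(\delta,R)$ with $\kappa(\rho)=n$. Run Algorithm 3.1 until $r_k\le\rho$, and then run Algorithm 3.2 from $u=x^k$. This takes $O(\Phi+n)$ evaluations. The interval $[\delta,R]$ contains $[\rho/2,\rho]$ or $[\rho,2\rho]$, and $\kappa\ge n/4$ on both. Hence $n=O(\Phi)$. □

## 4. THE LOWER BOUND

### 4.1. An ordered selection

Split the indices $1,\dots,M$ into $J$ consecutive blocks. Take $b_1\ge\dots\ge b_J>0$ and put $\theta_j=b_s/4$ for $j$ in block $s$. Define the $M\times M$ matrix

$$Q_{jl}:=\begin{cases}\theta_l,&j\ge l,\\0,&j<l,\text{ in the same block},\\-\theta_j,&j<l,\text{ in different blocks}.\end{cases}$$

Note that $-\theta_j\le Q_{jl}\le\theta_l$ for all $j,l$. For $v\in\mathbb{R}^M$, let $v^s$ be its part in block $s$ and $V_s$ the sum of the entries of $v^s$. In the quadratic form of $Q$ the terms joining different blocks cancel, so

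$$\langle Qv,v\rangle=\frac18\sum_{s=1}^Jb_s\xi_s^2,\qquad\xi_s:=\sqrt{\|v^s\|^2+V_s^2}.\tag{4.1}$$

Let $\Delta$ be the unit simplex of $\mathbb{R}^M$. By (4.1), for each $w\in\mathbb{R}^M$ there is exactly one $p=p(w)\in\Delta$ with

$$\langle Qp-w,p'-p\rangle\ge0\quad\text{for all }p'\in\Delta.\tag{4.2}$$

Equivalently, $p$ is supported on indices at which $w_j-(Qp)_j$ is largest.

**Lemma 4.1.** *Let $p=p(w)$.*

*(i) If $v=p(w)-p(w')$, then $\langle v,w-w'\rangle\ge\langle Qv,v\rangle$.*

*(ii) If $\max_jw_j$ is attained among the first $t$ indices, then $p_j=0$ for $j>t$, and $p$ is determined by $w_1,\dots,w_t$.*

*(iii) $\max_jw_j\le\sum_lp_l(w_l+\theta_l)$.*

*(iv) If $j$ is the first index with $p_j>0$, then $\max_lw_l\le w_j+2\theta_j$.*

*Proof.* (i) Write (4.2) for $w$ with $p'=p(w')$, and for $w'$ with $p'=p(w)$, and add.

(ii) Solve (4.2) for the leading $t\times t$ submatrix of $Q$ and $(w_1,\dots,w_t)$. Extend the solution by zeros to $\bar p\in\Delta$. Let $j\le t$ maximize $w_j$. For $l>t$ we have $(Q\bar p)_l=\sum_i\theta_i\bar p_i\ge(Q\bar p)_j$, and therefore

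$$w_l-(Q\bar p)_l\le w_j-(Q\bar p)_j.$$

So the additional indices do not raise the largest entry of $w-Q\bar p$. Hence $\bar p$ solves (4.2), and $p=\bar p$.

(iii) For every $j$ we have $w_j-(Qp)_j\le\langle w-Qp,p\rangle\le\langle w,p\rangle$, and $(Qp)_j\le\sum_l\theta_lp_l$.

(iv) For every $l$ we have $w_l-w_j\le(Qp)_l-(Qp)_j$. Here $(Qp)_l\le\sum_i\theta_ip_i\le\theta_j$ and $(Qp)_j\ge-\theta_j$. □

**Remark 4.2.** Part (ii) allows ties. Smoothing a maximum within the class of gradients, as in [8], hides a function only if it lies below the maximum by a margin. Fitting $m$ such margins into a fixed range of values multiplies the Lipschitz constant by $m$. The skew-symmetric part of $Q$ removes this factor.

### 4.2. The hard mappings

**Definition 4.3.** A *scheme* consists of non-empty sets $I_s\subseteq\{1,\dots,n\}$, levels $b_s>0$ and widths $h_{s,i}>0$, for $1\le s\le J$ and $1\le i\le n$. With

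$$H_s:=\min_ih_{s,i},\qquad\rho_s:=\Big(\sum_{i\in I_s}h_{s,i}^2\Big)^{1/2},$$

we require that the widths $h_{J,i}$, $i\in I_J$, be equal, and that

$$h_{s+1,i}\le\frac{h_{s,i}}{16},\qquad\frac{b_{s+1}}{h_{s+1,i}}\le\frac1{16}\cdot\frac{b_s}{h_{s,i}}\qquad\text{for all }s<J\text{ and all }i,\tag{4.3}$$

$$16\mu\rho_s^2\le b_s\le\frac{H_s\,\omega(H_s)}{768}\qquad\text{for all }s.\tag{4.4}$$

Fix a scheme and write $\|x\|_s:=\max_i|x_i|/h_{s,i}$. By (4.3),

$$\|x\|_{s+1}\ge16\|x\|_s,\qquad b_{s+1}\|x\|_{s+1}\le\frac{b_s}{16}\|x\|_s,\qquad b_{s+1}\le\frac{b_s}{256}.\tag{4.5}$$

Choose centers $c^0=0,c^1,\dots,c^J$ such that $c^s_i-c^{s-1}_i=\pm2h_{s,i}$ for $i\in I_s$, and $c^s_i=c^{s-1}_i$ otherwise. Block $s$ consists of the $2n$ functions

$$x\mapsto b_s\left(\pm\frac{x_i-c_i^s}{h_{s,i}}-1\right)+\frac\mu2\|x-c^{s-1}\|^2,\qquad i=1,\dots,n,$$

listed in any order. Their maximum is

$$W_s(x)=b_s(\|x-c^s\|_s-1)+\frac\mu2\|x-c^{s-1}\|^2.$$

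Listing the blocks one after another gives functions $w_1,\dots,w_M$, where $M=2nJ$. With $w(x)=(w_1(x),\dots,w_M(x))$, we define

$$\mathcal F(x):=\sum_{j=1}^Mp_j(w(x))\,\nabla w_j(x).\tag{4.6}$$

The matrix $Q$ depends only on the scheme. The next three lemmas hold for every choice of the centers and of the orders within the blocks.

**Lemma 4.4.** *Let $x\in\mathbb{R}^n$.*

*(i) If $\|x-c^s\|_s\ge2$, then $W_{s'}(x)\le W_s(x)$ for all $s'>s$.*

*(ii) The support of $p(w(x))$ meets at most two blocks.*

*Proof.* Let $s<J$ and $D=\|x-c^s\|_s$. The quantity

$$E:=\frac\mu2\|x-c^{s-1}\|^2-\frac\mu2\|x-c^s\|^2=\mu\langle x-c^s,c^s-c^{s-1}\rangle+2\mu\rho_s^2$$

satisfies $-b_sD/8\le E\le b_s(D+1)/8$. This follows from $|\langle x-c^s,c^s-c^{s-1}\rangle|\le2D\rho_s^2$ and (4.4). Moreover,

$$W_{s+1}(x)-W_s(x)=b_{s+1}(\|x-c^{s+1}\|_{s+1}-1)-b_s(D-1)-E.\tag{4.7}$$

(i) Let $D\ge2$. Since $\|c^{s+1}-c^s\|_{s+1}=2$, (4.5) shows that (4.7) is at most

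$$b_s\left(\frac D{16}+\frac1{256}-\frac D2+\frac D8\right)<0.$$

Also $\|x-c^{s+1}\|_{s+1}\ge16D-2\ge2$, so the argument can be repeated with $s+1$.

(ii) Let $s$ be the first block met by the support. We may assume $s<J$. By Lemma 4.1(iv), $W_{s+1}(x)-W_s(x)\le b_s/2$. If $\|x-c^{s+1}\|_{s+1}<2$, then $D<1/4$ by (4.5), and (4.7) is at least

$$b_s\left(-\frac1{256}+\frac34-\frac5{32}\right)>\frac{b_s}2,$$

a contradiction. So (i) applies to $s+1$, and the largest entry of $w(x)$ is attained in the first $s+1$ blocks. By Lemma 4.1(ii), the support lies in blocks $s$ and $s+1$. □

**Lemma 4.5.** *The mapping (4.6) is $\mu$-strongly monotone and satisfies Condition 2.5. If $\omega(t)=Lt$, then $\mathcal G:=\mathcal F-\mu I$ also satisfies*

$$\|\mathcal G(x)-\mathcal G(y)\|^2\le\frac L2\langle\mathcal G(x)-\mathcal G(y),x-y\rangle.\tag{4.8}$$

*Proof.* We have $w_j(x)=\frac\mu2\|x\|^2+\langle g_j,x\rangle+\text{const}$, where in block $s$ the vectors $g_j$ are $\pm(b_s/h_{s,i})e_i-\mu c^{s-1}$. Fix $x,y$ and put

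$$t=\|x-y\|,\qquad v=p(w(x))-p(w(y)),\qquad g=\mathcal G(x)-\mathcal G(y)=\sum_jv_jg_j.$$

The entries of $v$ sum to zero. So Lemma 4.1(i) and (4.1) give

$$\langle g,x-y\rangle=\langle v,w(x)-w(y)\rangle\ge\frac18\sum_sb_s\xi_s^2\ge0.\tag{4.9}$$

This proves strong monotonicity.

Let $A_s=b_s/H_s$. By (4.3), $A_{s+1}\le A_s/16$. By (4.4) and $\rho_s\ge H_s$, we have $\mu\rho_s\le A_s/16$. Hence

$$\mu\|c^J-c^{s-1}\|\le2\mu\sum_{s'\ge s}\rho_{s'}\le A_s.$$

Since $g=\sum_jv_j(g_j+\mu c^J)$, it follows that

$$\|g\|\le\sum_sA_s\left(\sqrt2\|v^s\|+|V_s|\right)\le\sqrt3\sum_sA_s\xi_s.$$

By Lemma 4.4(ii), at most four terms of this sum are non-zero. Let $s$ index the largest one. Then, using (4.9),

$$\|g\|\le4\sqrt3\,A_s\xi_s,\qquad\tfrac18A_sH_s\xi_s^2\le\langle g,x-y\rangle\le t\|g\|.\tag{4.10}$$

Thus $\xi_s\le32\sqrt3\,t/H_s$. Also $\xi_s\le\sqrt3$, because $v$ is a difference of two points of $\Delta$. By (4.4) and (2.1),

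$$\|g\|\le384A_s\min\{1,t/H_s\}\le\tfrac12\omega(H_s)\min\{1,t/H_s\}\le\tfrac12\omega(t).$$

Since $\mu t\le\omega(t)/2$, Condition 2.5 follows.

Finally, (4.10) gives $\|g\|^2\le384(A_s/H_s)\langle g,x-y\rangle$. When $\omega(t)=Lt$, (4.4) gives $A_s/H_s\le L/768$, which proves (4.8). □

**Lemma 4.6.** *The zero $x^*$ of (4.6) satisfies $\|x^*-c^J\|_J\le1$ and*

$$\|x^*\|\le\bar R:=2\sum_{s=1}^J\rho_s+\sqrt{2b_J/\mu}.$$

*Proof.* Put $z=c^J$. By (4.4) and (4.5),

$$\|z-c^s\|_s\le\frac2{15},\qquad\|z-c^{s-1}\|\le2\sum_{s'\ge s}\rho_{s'}\le\frac8{15}\sqrt{b_s/\mu}.$$

Hence $W_s(z)\le b_s\left(\frac2{15}-1+\frac{32}{225}\right)<-b_s/4$. In other words, $w_l(z)+\theta_l<0$ for all $l$.

Let $p=p(w(x^*))$. The quadratic function $\sum_lp_lw_l$ has Hessian $\mu I$, and its gradient at $x^*$ is $\mathcal F(x^*)=0$. So Lemma 4.1(iii) gives

$$W_J(x^*)\le\sum_lp_l(w_l(x^*)+\theta_l)=\sum_lp_l(w_l(z)+\theta_l)-\frac\mu2\|x^*-z\|^2\le-\frac\mu2\|x^*-z\|^2.$$

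From $W_J(x^*)\le0$ we get $\|x^*-z\|_J\le1$. From $W_J(x^*)\ge-b_J$ we get $\|x^*-z\|\le\sqrt{2b_J/\mu}$. It remains to note that $\|z\|\le2\sum_s\rho_s$. □

### 4.3. The complexity theorem

We now choose the centers and the orders in response to a given method.

**Lemma 4.7.** *If a scheme satisfies $\bar R\le R$ and $\rho_J>\sqrt2\,\delta$, then $N_0>\frac12\sum_s|I_s|$.*

*Proof.* Consider a method with at most $\frac12\sum_s|I_s|$ evaluations. We build the list $w_1,w_2,\dots$ while it runs. When block $s$ is opened, $c^{s-1}$ is already fixed, and we first list the functions of the coordinates $i\notin I_s$.

Suppose that the method asks for $\mathcal F(x)$. Among the coordinates $i\in I_s$ not yet listed in block $s$, choose one which maximizes $|x_i-c_i^{s-1}|/h_{s,i}$. Fix $c_i^s$ so that

$$|x_i-c_i^s|=|x_i-c_i^{s-1}|+2h_{s,i},\tag{4.11}$$

and list the two functions of this coordinate next. When $I_s$ is exhausted, open the next block.

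Whatever choices are made later, the maximum defining $\|x-c^s\|_s$ is at least $2$ and is attained at a coordinate which is already listed. By Lemma 4.4(i), $\max_jw_j(x)$ is then attained by a listed function. By Lemma 4.1(ii), the listed functions determine $\mathcal F(x)$. We return this value, which is correct for every completion of the list.

When the method returns its output $\hat x$, at least half of the coordinates in $I_J$ have not yet been listed in block $J$. Complete the list by treating $\hat x$ as a repeated request. For these coordinates (4.11) gives $|\hat x_i-c_i^J|\ge2h_{J,i}$, and Lemma 4.6 gives $|\hat x_i-x_i^*|\ge h_{J,i}$. Hence $\|\hat x-x^*\|\ge\rho_J/\sqrt2>\delta$.

By Lemmas 4.5 and 4.6, the completed mapping belongs to the class defining $N_0$, and the method fails on it. □

Small condition numbers and small dimensions are covered by an elementary argument.

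**Lemma 4.8.** *If $\delta\le R/32$, then $N_0\ge\frac17\ln(R/\delta)$.*

*Proof.* We use $\mathcal F(x)=(f(x_1),\mu x_2,\dots,\mu x_n)$, where $f$ is continuous and piecewise linear with slopes in $[\mu,2\mu]$. We maintain an interval $[c-h,c+h]$ which contains no earlier request and on which $f(t)=\frac32\mu(t-c)$. Initially $f(t)=\frac32\mu t$, $c=0$ and $h=R$.

Given a request with first coordinate $t_0$, choose $c'=c\pm h/8$ with $|t_0-c'|\ge h/8$, and put $h'=h/16$. Redefine $f(t)=\frac32\mu(t-c')$ on $[c'-h',c'+h']$, and interpolate linearly to the old values at $c\pm h$. The two new slopes are $\frac{45}{26}\mu$ and $\frac{45}{34}\mu$. Answer with the new $f$, and continue with $c'$ and $h'$.

Treating the output as one more request, we see that after $k$ evaluations the error is at least $16^{-k}R/8$. Hence $N_0\ge\log_{16}(R/(8\delta))\ge\frac17\ln(R/\delta)$. □

**Theorem 4.9.** *There are absolute constants $\gamma_1,\gamma_2>0$ such that, for every $n\ge2$, every $\mu>0$, every modulus $\omega$ as in Definition 2.1 and all $0<\delta\le R/32$, the deterministic complexities of Definition 2.6 satisfy*

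$$\gamma_1\Phi\le N_0\le N\le\gamma_2\Phi,$$

*where $\Phi$ is given by (1.6). In particular, Algorithm 3.1 is optimal up to an absolute factor whenever $n\ge\kappa(\delta)$.*

*Proof.* The upper bound is Theorem 3.6, and the last assertion follows from the lower bound and Lemma 3.4. We show that each of the two terms of $\Phi$ is $O(N_0)$.

(i) *The integral.* Put $K(r)=\min\{n,\kappa(r)\}$, $\psi(r)=r\sqrt{K(r)}$ and $m(r)=\lfloor2^{-28}K(r)\rfloor$. By Lemma 2.2, $\psi$ is continuous, strictly increasing and unbounded. Define $u_0=2\delta$ and $\psi(u_{j+1})=32\psi(u_j)$. Since $K$ is non-increasing, $u_{j+1}\ge32u_j$.

Let $J$ be the first index with $u_J>R/8$ or $m(u_J)=0$. Then

$$2^{-29}K(u_j)\le m(u_j)\le2^{-28}K(u_j)\quad\text{for }j<J.\tag{4.12}$$

If $J\ge1$, define for $s=1,\dots,J$

$$I_s=\{1,\dots,m(u_{J-s})\},\qquad h_{s,i}=\frac{u_{J-s}}{\sqrt{|I_s|}}\ \text{ for all }i,\qquad b_s=16\mu u_{J-s}^2.$$

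Thus $\rho_s=u_{J-s}$, and the first inequality in (4.4) is an equality. The widths decrease by a factor of at least $32$ from one block to the next. By (4.12), the ratios $b_s/h_{s,i}=16\mu\rho_s\sqrt{|I_s|}$ decrease by a factor of at least $32/\sqrt2$. This gives (4.3). Also $H_s\ge2^{14}\ell(\rho_s)$, so

$$H_s\,\omega(H_s)\ge2^{14}\mu\rho_s^2=1024\,b_s,$$

which completes (4.4). Finally, $\rho_J=2\delta$ and $\bar R\le(64/31+\sqrt{32})\rho_1\le8\rho_1\le R$. Lemma 4.7 yields $\sum_{j<J}m(u_j)\le2N_0$. This is trivially true for $J=0$ as well.

For $j<J$,

$$\int_{u_j}^{u_{j+1}}K(r)\frac{dr}r=\int_{u_j}^{u_{j+1}}\frac{\psi(r)^2}{r^3}\,dr\le\frac{\psi(u_{j+1})^2}{2u_j^2}=512K(u_j)\le2^{38}m(u_j).$$

If $u_J\le r\le R/8$, then $K(r)<2^{28}$. With Lemma 4.8 we conclude that

$$\int_{2\delta}^{R/8}K(r)\frac{dr}r\le2^{39}N_0+2^{28}\ln\frac R\delta=O(N_0).$$

Since $K(r)\le4K(2r)$, the integral over $[\delta,2\delta]$ is at most four times the integral over $[2\delta,4\delta]$. Since $K$ is non-increasing, the integral over $[R/8,R]$ is at most three times the integral over $[R/16,R/8]$. Both comparison intervals lie in $[2\delta,R/8]$. Hence $\int_\delta^RK(r)\,dr/r=O(N_0)$.

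(ii) *The additive term.* Assume that $\Gamma:=\sqrt{\kappa(R)/n}>1$. Then $K=n$ on $[\delta,R]$, so $n=O(N_0)$ by (i). Put $J=\lfloor\log_{256}\Gamma\rfloor-1$. If $J\le1$, then $n\ln\Gamma=O(n)$ and we are done.

Otherwise we use a scheme which hides the last coordinate until the others have been located very accurately. Let $I_s=\{1,\dots,n-1\}$ for $s<J$, let $I_J=\{n\}$, and put

$$h_{s,i}=\frac{16^{-s}R}{\sqrt n}\quad(i<n),\qquad h_{s,n}=16^{J-s-1}R,\qquad b_s=256^{J-s}\,\frac{\mu R^2}{16}.$$

Both parts of (4.3) hold with equality. We have $\rho_s\le16^{-s}R$ for $s<J$ and $\rho_J=R/16$, so $16\mu\rho_s^2\le b_s$. Further, $H_s=16^{-s}R/\sqrt n$ and $R/\sqrt n=\Gamma\ell(R)$. By (2.1),

$$H_s\,\omega(H_s)\ge256^{-s}\,\Gamma\ell(R)\,\omega(\ell(R))=256^{-s}\,\Gamma\mu R^2\ge4096\,b_s.$$

So (4.4) holds. Finally, $\bar R\le2R/15+R/8+R/\sqrt8<R$ and $\rho_J\ge2\delta$. Lemma 4.7 gives

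$$N_0>\tfrac12(n-1)(J-1)\ge\tfrac n4\left(\log_{256}\Gamma-3\right).$$

Together with $n=O(N_0)$, this proves $n\ln(\kappa(R)/n)=O(N_0)$. □

## 5. EXAMPLES

We first evaluate (1.6) for two classical problems, and then return to the rule (1.4).

**Example 5.1.** *Lipschitz mappings.* Let $\omega(t)=Lt$ with $\kappa=L/\mu\ge2$. For $n\ge2$ and $\delta\le R/32$, the deterministic complexity is of order

$$\min\{n,\kappa\}\ln\frac R\delta+n\ln^+\frac\kappa n.\tag{5.1}$$

Thus, as soon as $n\ge\kappa$, no deterministic method improves on the extragradient rate by more than a constant factor, however high the required accuracy.

**Example 5.2.** *Contractions.* Let $1/2\le q<1$, $n\ge2$ and $\delta\le R/32$. Consider Euclidean $q$-contractions $\mathcal T:\mathbb{R}^n\to\mathbb{R}^n$ whose fixed point lies in $B(0,R)$. The deterministic complexity of locating that point to within $\delta$ is of order (5.1), with $\kappa=2/(1-q)$.

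For the upper bound, $I-\mathcal T$ is $(1-q)$-strongly monotone and $2$-Lipschitz. For the lower bound, take $\mu=1-q$ and $L=2$. All the mappings used in Section 4 satisfy (4.8), including those of Lemma 4.8. Hence $I-\frac4L\mathcal G$ is non-expansive, and

$$\mathcal T:=I-\frac4{L+4\mu}\mathcal F=\frac L{L+4\mu}\left(I-\frac4L\mathcal G\right)$$

is a contraction with factor $1/(3-2q)\le q$. Its fixed point is the zero of $\mathcal F$, and evaluating $\mathcal T$ is equivalent to evaluating $\mathcal F$.

**Example 5.3.** *The rule (1.4) in the plane.* Identify $C=\mathbb{R}^2$ with $\mathbb{C}$, and let $\mathcal F(x)=\lambda x$ with $\lambda=1+i\tau$. The test (1.4) reads $\alpha_k\le1-\varepsilon$, so the accepted step $\alpha$ depends on neither $k$ nor $\tau$. The iteration is

$$x^{k+1}=(1-\alpha\lambda+\alpha^2\lambda^2)x^k,$$

and for large $\tau$ it diverges from every $x^0\ne0$. So [5, Theorem 3.11] does not hold as stated. Its proof needs a bound on $\|\mathcal F(x^k)-\mathcal F(y^k)\|$, which Khobotov's test [12] provides and (1.4) does not.

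**Example 5.4.** *The rule (1.4) on the line.* For increasing functions on $C=\mathbb{R}$, the test (1.4) coincides with Khobotov's. We show that, with non-increasing steps, it can be very slow. Let $\omega$ be any modulus and $\delta\le\varepsilon^2R/4$. Define $\eta$ by $\omega(\eta)=4\mu\delta/\varepsilon^2$, and put

$$\mathcal F(x)=\mu x+\tfrac12\,\omega\big(\min\{\max\{x-2\delta,0\},\eta\}\big),\qquad x^0=R.$$

This mapping is $\mu$-strongly monotone, satisfies Condition 2.5, and vanishes at $x^*=0$. Since $\eta\le2\delta/\varepsilon^2$, we have $x^0>2\delta+\eta$. We claim that $x^k>\delta$ for all $k\le\delta/\eta$, for every choice of $\alpha_{-1}$ and $\beta$.

For $x^k>0$, the test says that $\mathcal F(y^k)\ge\varepsilon\mathcal F(x^k)$. Hence $0<y^k\le x^{k+1}<x^k$, and the numbers $\alpha_k\mathcal F(x^k)$ are non-increasing. Let $j$ be the first index with $x^j\le2\delta+\eta$; if there is none, the claim is clear. Then

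$$\mathcal F(y^j)\ge\varepsilon^2\mathcal F(x^{j-1})>\tfrac12\varepsilon^2\omega(\eta)=\mathcal F(2\delta).$$

So $x^j>y^j>2\delta$ and $\alpha_j\mathcal F(x^j)=x^j-y^j<\eta$. It follows that $x^k-x^{k+1}\le\alpha_k\mathcal F(x^k)<\eta$ for all $k\ge j$, which proves the claim.

The table compares this lower bound with Lemma 3.4 and Theorem 4.9 for $\mu=R=1$ and small $\delta$. The entries are orders of magnitude, with constants depending only on $\nu\in(0,1)$ and $\varepsilon$.

| $\omega(t)$ | Rule (1.4), $n=1$: at least | Algorithm 3.1, any $n$: at most | Best deterministic method, $n\ge2$ |
|---|---|---|---|
| $2t+t^\nu$ | $\delta^{-(1-\nu)/\nu}$ | $\delta^{-2(1-\nu)/(1+\nu)}$ | $n\ln\left(1+\delta^{-2(1-\nu)/(1+\nu)}/n\right)$ |
| $2t+1/(2+\ln^+(1/t))$ | $\delta\exp(\varepsilon^2/(4\delta))$ | $(\delta\ln(1/\delta))^{-2}$ | $n\ln\left(1+(\delta\ln(1/\delta))^{-2}/n\right)$ |

Relaxing the test therefore gains a polynomial factor for Hölder mappings and an exponential factor for the logarithmic modulus. By Theorem 4.9, a deterministic method can gain more than a further constant factor only when $\kappa(\delta)$ exceeds the dimension.
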